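# Exact Expressive Power of Quadratic Optimization Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs are widely used as layers of neural networks. This paper determines which functions a small layer represents exactly on all real inputs. Layers of polynomial description length represent precisely the continuous piecewise affine functions that have rational pieces of polynomial length and can be evaluated by polynomial-size Boolean circuits. One layer suffices. It has only sign constraints, and its Hessian is exponentially close to the identity and independent of the function. The construction, called the representative gradient method, is deterministic. We also show that rationality cannot be dropped. An explicit piecewise linear function of $d$ variables has a second-order cone layer with $O(d)$ variables, but needs $\Omega(2^d/d^2)$ parameters in any network of quadratic layers or ReLU units, whatever its depth and real weights.

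## 1 Introduction

A quadratic optimization layer maps $x\in\mathbb R^d$ to

$$
F(x)=Cy^*(x),\qquad y^*(x)=\arg\min_y\Big\{\tfrac12y^\top Qy+y^\top A\bar x:\ Gy\le J\bar x\Big\},\tag{1}
$$

where $\bar x=(1,x)$ and the matrices do not depend on $x$. Such layers appear in OptNet (Amos and Kolter 2017), in structured prediction (Niculae et al. 2018) and in model predictive control (Bemporad et al. 2002).

Known results on their expressive power are of two kinds. The first kind concerns universality. Every continuous piecewise affine function is a linear image of the solution of a parametric program (Hempel, Goulart, and Lygeros 2015), and solution functions approximate smooth targets (Jin et al. 2023). The exact construction starts from the list of regions, which can be exponentially long.

The second kind compares layers with ReLU networks. Amos and Kolter (2017) show that a small layer represents elementwise piecewise linear maps, and they separate layers from networks with one hidden layer; see also the survey of Katyal (2024).

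Two questions remain. Which functions have small layers? Can an optimization layer compute a piecewise affine function with exponentially fewer parameters than every deep ReLU network?

**Contributions.** We answer both questions. Our construction resembles a method of Xu and Zhu (2023). To minimize a nonsmooth bilevel objective, they identify the constraints that are nearly active within a radius $\epsilon$, describe the objective there by a few representative gradients, and shrink $\epsilon$ geometrically. Their description is an approximation, whereas ours is an exact identity.

(i) A piecewise affine function is a sum of $d+1$ terms. Each uses one representative gradient, selected by the kinks that are nearly active at one scale.

(ii) Along a suitable geometric sequence of radii, the near-activity tests are ambiguous for at most $(d+1)^2$ radii, for every real input.

(iii) These facts give a deterministic compiler from Boolean evaluation circuits to one well-conditioned layer, and hence a complete characterization (Theorems 2 and 3). Stacking layers, general linear constraints and ill-conditioning save at most a polynomial in length.

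(iv) Second-order cone layers are exponentially smaller than quadratic layers and ReLU networks, even when depth and real weights are unrestricted (Theorem 4).

**Related Works.** Hertrich and Sering (2024) and Hertrich and Loho (2024) ask whether efficiently computable piecewise linear functions have small ReLU networks. The closest recent work represents support functions of polytopes by differences of two linear programs or by ReLU networks; see Black et al. (2026), and arXiv:2612.21167 with the preprints it cites. We have not compared those proofs with ours, and claim no novelty for support functions or integer coefficients.

Our theorem covers nonconvex, vector-valued maps whose pieces have unrelated denominators. The characterization needs this case, since solution maps are of this type. In a feedforward network with rational weights, by contrast, all slopes share a denominator no longer than the network.

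Several tools are borrowed. The decomposition of a vector into scales is due to Frank and Tardos (1987), and lexicographic gradients to Nesterov (2005). Bit extraction follows Bartlett, Maiorov, and Meir (1998), and Lu et al. (2021) repair its failures by medians. Fearnley et al. (2024) encode gates by squared residuals plus complementarity terms with geometric weights. Xie et al. (2021) relate structured equilibrium networks to convex programs. Our lower bound uses the dimension argument of Shoup and Smolensky (1997).

**Notations.** Let $n=d+1$. Coordinates of $\mathbb R^n$ are indexed from $0$, and $\mathbf e_0,\dots,\mathbf e_d$ is the standard basis. We write $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$. A dyadic number is an integer divided by a power of two.

## 2 Problem Statement

Every layer is subject to the following assumption. Equalities are written as pairs of inequalities, and no constraint qualification is needed.

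**Assumption 1.** The matrix $Q$ is symmetric positive definite, and the feasible set in (1) is nonempty for every input.

**Definition 1.** A *network of quadratic layers* is a sequence of programs (1), where program $i$ has input $(x,y_1^*,\dots,y_{i-1}^*)$. Its output is $C(y_1^*,y_2^*,\dots)$. Its *parameters* are the nonzero entries of its matrices. If these are rational, its *length* is the number of bits needed to write the matrices.

A ReLU unit is the layer $a_+=\arg\min_{y\ge0}\{y^2/2-ay\}$, and an affine map is an unconstrained layer. So a ReLU network with $P$ nonzero weights and biases is such a network with $O(P)$ parameters.

**Definition 2.** A function $f:\mathbb R^d\to\mathbb R$ is *continuous piecewise affine* (CPWA) if it is continuous and agrees at each point with one of finitely many affine functions, its *pieces*. It has *height* at most $B$ if each piece can be written as $g^\top\bar x/q$, with $g\in\mathbb Z^n$, $q\in\mathbb Z$, $\|g\|_\infty\le B$ and $1\le q\le B$. For vector functions, both notions apply coordinatewise.

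**Definition 3.** An *$\ell$-bit evaluator* of $F$ is a Boolean circuit that, given $w\in\mathbb Z^n$ with $w_0\ge1$ and $\|w\|_\infty<2^\ell$, returns $F(w_1/w_0,\dots,w_d/w_0)$ as a vector of fractions. A family of CPWA maps $F_d$ on $\mathbb R^d$ is *efficient* if it has height $2^{\mathrm{poly}(d)}$ and $\ell$-bit evaluators of size $\mathrm{poly}(d,\ell)$.

An evaluator may branch, and handles only finitely many inputs. A layer is continuous and must be exact on all of $\mathbb R^d$, including points arbitrarily close to exponentially many kinks.

## 3 Pieces and Gradients of a Quadratic Layer

This section gives necessary conditions for representability. For a set $S$ of linearly independent rows of $G$, let

$$
M_S=\begin{bmatrix}Q&G_S^\top\\G_S&0\end{bmatrix},\qquad N_S=\begin{bmatrix}-A\\J_S\end{bmatrix}.\tag{2}
$$

The products $M_S^{-1}N_S$ give the representative gradients of Xu and Zhu (2023) for problem (1). Theorem 1 collects their standard consequences for networks.

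**Theorem 1.** *Let $F$ be computed by a network of quadratic layers.*

*(i) There is a finite list of triples $(C_S,M_S,N_S)$, with $M_S$ nonsingular, such that every $x$ satisfies $F(x)=C_SM_S^{-1}N_S\bar x$ for some $S$. Each nonzero entry of a triple is a parameter up to sign, and each parameter occurs at most twice in a triple.*

*(ii) $F$ is CPWA.*

*(iii) If the network has length $s$, then $F$ has height $2^{\mathrm{poly}(s)}$ and can be evaluated on $\ell$-bit inputs in time $\mathrm{poly}(s,\ell)$.*

Since $\det M_S$ depends on $S$, the input can select a divisor through the active set. Example 1 isolates this ability.

**Example 1.** For integers $\mu\ge1$ and $L\ge2\mu$, let $D_{\mu,L}(\sigma,s_0,\dots,s_{\mu-1})$ be the solution $v$ of

$$
v=\sigma+2^{-L}\sum_{i=0}^{\mu-1}2^i\min\{v,2s_i\}.\tag{3}
$$

The right side is a contraction in $v$, so the solution exists and is unique. Suppose $\sigma\ge0$ and $s_i=e_i\sigma$, where the $e_i$ are the binary digits of an integer $0\le e<2^\mu$. Substitution shows that

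$$
v=\frac{2^L\sigma}{2^L-e}\in[\sigma,2\sigma].\tag{4}
$$

In the variables $z_i=(2s_i-v)_+$, we have $v=\sigma+2^{-L}\sum_i2^i(2s_i-z_i)$. Thus (3) is a ReLU equilibrium $z=(W_0z+a)_+$, where $a$ is linear in $(\sigma,s)$ and $(W_0)_{ik}=2^{k-L}$. In particular, $\|W_0\|\le\sqrt\mu\,2^{\mu-L}<2^{2\mu-L}$.

## 4 The Representative Gradient Method

We now show that the conditions of Theorem 1 are sufficient. We define representative gradients for a function given by an evaluator (Section 4.1) and derive an exact decomposition (Section 4.2). We then state the algorithm and the main theorems (Section 4.3), and implement the algorithm as a layer (Section 4.4).

Fix a scalar CPWA function $f$ of height at most $B=2^b$. Put $H=2B^2$, and let $\delta$ be the largest power of two not exceeding $1/(2nH)$. Define

$$
\Lambda=2^{n^2}(2/\delta)^n,\quad N=4\Lambda/\delta=2^\nu,\quad R=2nH\Lambda,\quad E=2N(2\Lambda)^n,\quad \Gamma=(nE)^n.
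$$

Let $\theta$ be the largest power of two not exceeding $1/(2\Gamma^2)$. All these constants have $\mathrm{poly}(d,b)$ bits. Finally, set $\mu=\log_2(B\Lambda^n)$ and $\ell_0=\lceil(2n+1)\log_2R\rceil=O(d^2(d+b))$.

### 4.1 Representative Gradients of $f$

For $w_0>0$, let $\phi(w)=w_0f(w_1/w_0,\dots,w_d/w_0)$. Let $\mathcal H=\{h\in\mathbb Z^n:\|h\|_\infty\le H\}$. The difference of any two pieces of $\phi$ is proportional to a member of $\mathcal H$, so $\mathcal H$ contains a normal to every kink.

**Definition 4.** A vector $w$ is *generic* if $w_0>0$ and $h^\top w\ne0$ for all $h\in\mathcal H\setminus\{0\}$. Its *cell* $\mathcal C(w)$ consists of the vectors on which every $h\in\mathcal H$ has the same sign as on $w$. We write $u\preceq w$ if $h^\top u>0$ implies $h^\top w>0$ for all $h\in\mathcal H$.

**Proposition 1.** *Let $w$ and $w'$ be generic.*

*(i) On $\mathcal C(w)$, $\phi$ equals a single piece, whose gradient we denote by $\gamma(w)$.*

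*(ii) If $u\preceq w$ and $u\preceq w'$, then $\gamma(w)^\top u=\gamma(w')^\top u$. If also $u_0>0$, this number is $\phi(u)$.*

For a list of vectors, write $\langle p_1,\dots,p_k\rangle=\sum_{i=1}^kR^{k-i}p_i$. The *representative gradient* of a list $p_1,\dots,p_j$ is $\gamma(w_j)$, where

$$
w_j=\langle p_1,\dots,p_j,\mathbf e_0,\dots,\mathbf e_d\rangle.
$$

The appended basis vectors choose a side of every kink that the list leaves undecided.

### 4.2 Decomposition over Scales

Starting from $r_1=\bar x$, consider the recursion

$$
\sigma_j=\|r_j\|_\infty,\qquad r_{j+1}=q_jr_j-\sigma_jp_j,\qquad j=1,\dots,n.\tag{5}
$$

Here $q_j\in\mathbb Z$ and $p_j\in\mathbb Z^n$ are any choices satisfying

$$
1\le q_j\le\Lambda,\qquad\|r_{j+1}\|_\infty\le\delta\sigma_j,\tag{6}
$$

with $(q_j,p_j)=(1,0)$ when $\sigma_j=0$.

A kink $h$ with $h^\top p_j=0$ is nearly active at $r_j$, in the sense that $|h^\top r_j|\le\sigma_j/(2q_j)$. Its side is decided only at a smaller scale. Proposition 2 shows that the $j$-th term of $f$ does not depend on that decision.

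**Proposition 2.** *Suppose (5) and (6) hold. Then every $w_j$ is generic, and*

$$
f(x)=\sum_{j=1}^n\sigma_jc_j,\qquad c_j=\frac{\gamma(w_j)^\top p_j}{q_1\cdots q_j}=\frac{\phi(Rw_j+p_j)-R\phi(w_j)}{q_1\cdots q_j}.\tag{7}
$$

*The number $c_j$ has denominator at most $2^\mu$. It is obtained from $(q_i,p_i)_{i\le j}$ by two calls to an $\ell_0$-bit evaluator.*

This independence is essential. A layer is Lipschitz, so a decision carried by a very small signal cannot switch a large one.

### 4.3 The Representative Gradient Algorithm

To choose $(q_j,p_j)$, we need the leading digits of $r_j/\sigma_j$. An exact comparison is discontinuous, so we compare within a radius $\epsilon$:

$$
\chi_\epsilon(a,\sigma)=\min\{(a/\epsilon-\sigma)_+,\ \sigma\}.
$$

For $\sigma>0$, this is $0$ if $a\le\epsilon\sigma$ (answer 0) and $\sigma$ if $a\ge2\epsilon\sigma$ (answer 1). The comparison is *ambiguous* if $\epsilon\sigma<a<2\epsilon\sigma$.

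A coordinate $\rho$ of $r_j$ is rounded by *bisection*. Start with $k=-N$. For $i=\nu,\dots,0$, evaluate $\chi_\epsilon(N\rho-(k+2^i)\sigma_j,\sigma_j)$, and add $2^i$ to $k$ if the answer is 1.

> **Algorithm 1: Representative Gradient Method**
>
> **Input:** $x\in\mathbb R^d$.
>
> For each $t=1,\dots,T=2n^2+1$, perform the following run.
>
> 1. Set $\epsilon=\theta^t$ and $r_1=\bar x$.
> 2. For $j=1,\dots,n$:
>    - (a) Set $\sigma_j=\|r_j\|_\infty$. If $\sigma_j=0$, take $(q_j,p_j)=(1,0)$ and go to (d).
>    - (b) Apply bisection to every coordinate of $r_j$, obtaining $k\in\mathbb Z^n$.
>    - (c) By lattice reduction, find integral $q_j,p_j$ with $1\le q_j\le\Lambda$ and $\|q_jk/N-p_j\|_\infty\le\delta/2$.
>    - (d) Compute $r_{j+1}$ by (5) and $c_j$ by (7).
> 3. Set $\hat f_t=\sum_j\sigma_jc_j$.
>
> **Output:** the median of $\hat f_1,\dots,\hat f_T$.

A run is *bad* if it meets an ambiguous comparison, and it may then return any real number. Otherwise it is *good*.

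**Proposition 3.** *For every $x\in\mathbb R^d$, each good run returns $f(x)$, and at most $n^2$ runs are bad. Hence Algorithm 1 returns $f(x)$.*

Implementing the algorithm gives our main result.

**Theorem 2.** *Let $F:\mathbb R^d\to\mathbb R^{d'}$ be CPWA of height at most $2^b$, and let $\kappa\ge1$ be an integer. From an $\ell_0$-bit evaluator of size at most $s$, one can compute, in deterministic time $\mathrm{poly}(d,d',b,\kappa,s)$, dyadic matrices $Q,A,C$ such that $\|Q-I\|\le2^{-\kappa}$ and*

$$
F(x)=C\,\arg\min_{y\ge0}\Big\{\tfrac12y^\top Qy+y^\top A\bar x\Big\}\quad\text{for all }x\in\mathbb R^d.\tag{8}
$$

*Moreover, $Q$ and $C$ depend only on $(d,d',b,\kappa,s)$.*

Together with Theorem 1, this determines the expressive power of quadratic layers. It also covers contractive ReLU equilibrium models (Bai, Kolter, and Koltun 2019).

**Theorem 3.** *For a family of maps $F_d$ on $\mathbb R^d$, the following are equivalent.*

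*(i) The family is CPWA and efficient.*

*(ii) $F_d$ is one layer (8) of polynomial length with $\|Q-I\|\le2^{-d}$.*

*(iii) $F_d$ is a network of quadratic layers of polynomial length.*

*(iv) $F_d(x)=Cz$, where $z=(Wz+U\bar x)_+$, $\|W\|<1$, and the matrices are rational of polynomial length.*

*The equivalence also holds when the evaluators and matrices must be constructible in polynomial time.*

### 4.4 Implementation Details

**Computing at one scale.** A bit $\beta$ is stored *at scale* $\sigma\ge0$ as the signal $\beta\sigma$, which is how $\chi_\epsilon$ returns its answer. AND, OR and NOT become $\min$, $\max$ and subtraction from $\sigma$. For $0\le\sigma'\le\sigma$ and $|a|\le\sigma$,

$$
\beta\sigma'=\min\{\beta\sigma,\sigma'\},\qquad\beta a=\min\{a_+,\beta\sigma\}-\min\{(-a)_+,\beta\sigma\}.\tag{9}
$$

So bits can move to smaller scales and can multiply signals. Example 1 supplies division.

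**Proposition 4.** *For every $L\ge2\mu$, $f$ is computed by an acyclic arrangement of ReLU units and $nT$ copies of $D_{\mu,L}$, with dyadic weights. It can be constructed from an $\ell_0$-bit evaluator of size at most $s$ in time $\mathrm{poly}(d,b,L,s)$. Only the weights applied directly to $\bar x$ depend on the evaluator.*

**Merging into one program.** Let each $\mathcal K_i$ be a nonnegative orthant or a second-order cone, and put $\mathcal K=\prod_i\mathcal K_i$. Consider the block-triangular system

$$
z_i=\Pi_{\mathcal K_i}\Big(\sum_{j\le i}W_{ij}z_j+U_i\bar x\Big),\qquad i=1,\dots,m.\tag{10}
$$

**Proposition 5.** *Let $\eta=2^{-\kappa}\le1/2$, and suppose $\|W_{ii}\|\le\eta/8$ for all $i$. Then (10) has a unique solution, equal to*

$$
C\,\arg\min_{y\in\mathcal K\times\mathcal K}\Big\{\tfrac12y^\top Qy+y^\top A\bar x\Big\},
$$

*where $\|Q-I\|\le\eta$ and $Q,C$ do not depend on $U$. Dyadic $W,U$ give dyadic $Q,A,C$, computable in time polynomial in $\kappa$ and the input length.*

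## 5 Applications

### 5.1 Projection Layers

SparseMAP (Niculae et al. 2018) projects a score vector onto the convex hull of a set of combinatorial structures. The usual way to write this as a layer requires a small linear description of the hull. Theorem 2 removes that requirement.

**Corollary 1.** *Let $\mathcal P_d\subset\mathbb R^d$ be full-dimensional $0/1$ polytopes over which linear optimization takes polynomial time. Then $\Pi_{\mathcal P_d}$ is a layer (8) constructible in polynomial time.*

This includes the matching polytope, although every extended formulation of it has exponential size (Rothvoss 2017).

### 5.2 Conic Layers and Deep Networks

Conic layers are also used in practice (Agrawal et al. 2019). They are exponentially stronger than quadratic layers, even on functions that both can represent. Let

$$
f_d(x)=\min_i|x_i|\cdot\Big(\sum_{i:\,x_i>0}2^{i-1}\Big)^{1/2},\qquad x\in\mathbb R^d.
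$$

**Theorem 4.** *Let $d\ge2$.*

*(i) The function $f_d$ is CPWA. It is a linear image of the minimizer of a strongly convex quadratic in $O(d)$ variables, subject to sign constraints and two second-order cone constraints. The data are dyadic of polynomial length.*

*(ii) Every network of quadratic layers computing $f_d$, with arbitrary depth and real data, has at least $2^d/(d(d+1))$ parameters. In particular, every ReLU network computing $f_d$ has $\Omega(2^d/d^2)$ nonzero weights and biases.*

The lower bound is tight up to a polynomial in $d$, since $f_d(x)=\sum_{a\in\{\pm1\}^d}f_d(a)(\min_ia_ix_i)_+$.

**Remark 1.** Evaluating $f_d$ takes $O(d)$ arithmetic operations and comparisons, and one square root. So Theorem 4 gives the separation asked for by Hertrich and Loho (2024) if irrational coefficients are allowed.

We do not settle their question for rational functions and networks with arbitrary real weights. Proposition 4 reduces it, for efficient families, to one function: all such families have ReLU networks with polynomially many units if and only if the efficient family $D_{\mu,2\mu}$ does.

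## 6 Conclusion

Quadratic layers of polynomial length represent exactly the efficient CPWA functions. A fixed, nearly identity Hessian suffices for all functions of a given size. Conic layers exceed this class by an exponential margin in parameter count. These results concern exact representation: the readout in (8) can have exponentially large entries, and we make no claim about training or numerical robustness.

# Supplementary Materials

## A Proof and Analysis

### A.1 Proof of Theorem 1

(i) Consider one layer. Its constraints are linear, so the KKT conditions hold at $y^*(x)$. By Carathéodory's theorem for cones, the multiplier can be supported on a set $S$ of linearly independent active rows. Then $M_S(y^*,\lambda_S)=N_S\bar x$, with the matrices in (2). The matrix $M_S$ is nonsingular because $Q\succ0$ and $G_S$ has full row rank.

For a network, stack these equations and move the terms containing earlier solutions to the left. The resulting matrix is block triangular with nonsingular diagonal blocks. Let $C_S$ be $C$ padded with zeros for the multipliers. Each entry of a matrix $G$ occurs at most twice, and every other parameter at most once.

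(ii) For one layer, the graph of $y^*$ is a finite union of projections of polyhedra, one for each complementarity pattern. It is therefore closed. By (i), $y^*$ is locally bounded, so it is continuous. Compositions are continuous, and (i) supplies finitely many pieces.

(iii) Clear denominators and apply Cramer's rule and Hadamard's inequality to (i). This bounds the height of $F$ and of every intermediate solution. Hence, on an $\ell$-bit input, every layer receives rationals of length $\mathrm{poly}(s,\ell)$. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1979), so we can solve the layers in order. ∎

### A.2 Proofs of Propositions 1 and 2

**Lemma 1.** *Let $p_1,\dots,p_k\in\mathbb Z^n$ satisfy $\|p_i\|_\infty\le\Lambda$, and let $h\in\mathcal H$. Then $h^\top\langle p_1,\dots,p_k\rangle$ has the sign of the first nonzero $h^\top p_i$, and is zero if there is none. Also, $\|\langle p_1,\dots,p_k\rangle\|_\infty<R^k$.*

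*Proof.* If $i$ is the first such index, its term has magnitude at least $R^{k-i}$. The later terms total less than $nH\Lambda R^{k-i}/(R-1)\le R^{k-i}$. The norm is less than $2\Lambda R^{k-1}\le R^k$. ∎

**Proof of Proposition 1.** (i) The cell is convex, and lies in $\{u:u_0>0\}$ because $\mathbf e_0\in\mathcal H$. For distinct pieces $g/q$ and $g'/q'$, the vector $q'g-qg'$ belongs to $\mathcal H\setminus\{0\}$. So they take different values at every point of the cell. The sets on which $\phi$ equals the various pieces thus form a finite partition of the cell into relatively closed sets. By connectedness, only one is nonempty.

(ii) If $h^\top w>0$, then $h^\top u\ge0$, by the definition of $u\preceq w$ applied to $-h$. Hence $u+tw\in\mathcal C(w)$ for all $t>0$, and

$$
\phi(u+tw)=\gamma(w)^\top(u+tw).
$$

The same holds for $w'$. On each segment of the open half-space, $\phi$ is a continuous selection from finitely many affine functions. It is therefore Lipschitz on the half-space, with constant the largest gradient norm of a piece. So $\phi(u+tw)-\phi(u+tw')\to0$ as $t\downarrow0$, which proves the first claim. The second follows from continuity at $u$. ∎

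**Proof of Proposition 2.** *Termination.* Suppose $\sigma_j>0$. By (6), $\|q_jr_j/\sigma_j-p_j\|_\infty\le\delta<1$. Thus $\|p_j\|_\infty\le q_j\le\Lambda$.

If a coordinate of $r_j/\sigma_j$ is $0$ or $\pm1$, the same coordinate of $q_jr_j/\sigma_j-p_j$ is an integer, and so is zero. The support of $r_j$ therefore shrinks strictly until it is empty. Hence $r_{n+1}=0$, and (5) gives

$$
\bar x=\sum_{j=1}^n\frac{\sigma_jp_j}{q_1\cdots q_j}.\tag{11}
$$

*Signs.* For $h\in\mathcal H$,

$$
q_jh^\top r_j=\sigma_jh^\top p_j+h^\top r_{j+1},\qquad|h^\top r_{j+1}|\le nH\delta\sigma_j\le\sigma_j/2.
$$

If the integer $h^\top p_j$ is nonzero, then $h^\top r_j$ has its sign. Otherwise $h^\top r_j$ has the sign of $h^\top r_{j+1}$. So $h^\top\bar x$ has the sign of the first nonzero $h^\top p_j$, and vanishes if there is none.

Taking $h=\mathbf e_0$ shows that the first nonzero zeroth coordinate among the $p_j$ is positive. By Lemma 1, the zeroth coordinate of each $w_j$ is positive. No nonzero $h$ annihilates all the basis vectors, so Lemma 1 also shows that $w_j$ is generic.

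*The identity.* Let $u^{(j)}=\langle p_1,\dots,p_j\rangle$ and $u^{(0)}=0$. By Lemma 1 and the sign property, $\bar x\preceq w_n$, and $u^{(i)}\preceq w_j$ whenever $i\le j$. Since $p_j=u^{(j)}-Ru^{(j-1)}$, Proposition 1(ii) yields

$$
\gamma(w_n)^\top p_j=\gamma(w_j)^\top p_j,\qquad f(x)=\gamma(w_n)^\top\bar x.
$$

Substituting (11) proves $f(x)=\sum_j\sigma_jc_j$.

*Evaluation.* The vector $Rw_j+p_j$ equals $\langle p_1,\dots,p_j,\mathbf e_0,\dots,\mathbf e_d,p_j\rangle$, and so lies in $\mathcal C(w_j)$. This gives the second expression for $c_j$. Both evaluation points are integral, have positive zeroth coordinate, and have entries of magnitude below $R^{2n+1}\le2^{\ell_0}$. By the first expression, the denominator of $c_j$ is at most $B\Lambda^n=2^\mu$. ∎

### A.3 Proof of Proposition 3

We first state the lattice result used in step (c). We then show that a real vector has only $n$ scales, as measured by bounded integer forms.

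**Lemma 2** (Lenstra, Lenstra, and Lovász 1982, Proposition 1.39). *Given $\alpha\in\mathbb Q^n$ and rational $0<\varepsilon<1$, one can find in polynomial time $q\in\mathbb Z$ and $p\in\mathbb Z^n$ with $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$ and $\|q\alpha-p\|_\infty\le\varepsilon$.*

**Lemma 3.** *For every $\bar x\in\mathbb R^n$ there are $\omega_1,\dots,\omega_n\ge0$ such that each nonzero $h\in\mathbb Z^n$ with $\|h\|_\infty\le E$ satisfies $\omega_i\le|h^\top\bar x|\le\Gamma\omega_i$ for some $i$.*

*Proof.* Among these vectors, choose $h_i$ to minimize $|h^\top\bar x|$ outside the span of $h_1,\dots,h_{i-1}$. Put $\omega_i=|h_i^\top\bar x|$. The $h_i$ form a basis, and $\omega_1\le\dots\le\omega_n$.

Given $h$, let $i$ be the least index with $h\in\operatorname{span}(h_1,\dots,h_i)$. The choice of $h_i$ gives $|h^\top\bar x|\ge\omega_i$. The basis has a nonzero integer determinant, so Cramer's rule bounds each coefficient of $h$ by $n!E^n$. Therefore $|h^\top\bar x|\le n\cdot n!E^n\omega_i\le\Gamma\omega_i$. ∎

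**Proof of Proposition 3.** *Good runs.* Consider a bisection with $\sigma_j>0$ and no ambiguous comparison. Before the step with index $i$, we claim that

$$
0\le N\rho-k\sigma_j\le(2^{i+1}+\epsilon)\sigma_j.
$$

This holds initially because $|\rho|\le\sigma_j$. Answer 0 certifies the upper bound with $2^i$ in place of $2^{i+1}$. Answer 1 subtracts $2^i\sigma_j$ and certifies that the remainder is nonnegative. This proves the claim by induction.

At the end of step (b), therefore, $\|Nr_j/\sigma_j-k\|_\infty\le2$. Lemma 2 with $\varepsilon=\delta/2$ carries out step (c), and

$$
\|q_jr_j/\sigma_j-p_j\|_\infty\le2\Lambda/N+\delta/2=\delta.
$$

Thus (6) holds, and a good run returns $f(x)$ by Proposition 2.

*Bad runs.* Fix $x$ and the numbers $\omega_i$ of Lemma 3. They do not depend on the run. Suppose run $t$ is bad, and its first ambiguous comparison occurs at stage $j$.

All earlier stages satisfy (5) and (6). Each scale is a coordinate of its residual up to sign. By induction, $\sigma_j$ and the coordinates of $r_j$ are values at $\bar x$ of integer forms with coefficients bounded by $(2\Lambda)^{j-1}$.

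The compared number is $a=N\rho-m\sigma_j$ for an integer $|m|\le N$. So $a$ and $\sigma_j$ are both values of integer forms with coefficients bounded by $E$. Ambiguity makes both positive. Choose $i,i'$ with

$$
a\in[\omega_i,\Gamma\omega_i],\qquad\sigma_j\in[\omega_{i'},\Gamma\omega_{i'}].
$$

Then $\omega_i,\omega_{i'}>0$, and $\theta^t<a/\sigma_j<2\theta^t$ implies

$$
\frac{1}{2\Gamma}\,\frac{\omega_i}{\omega_{i'}}<\theta^t<\Gamma\,\frac{\omega_i}{\omega_{i'}}.
$$

The endpoints of this open interval have ratio $2\Gamma^2\le1/\theta$. Each pair $(i,i')$ therefore accounts for at most one $t$, and at most $n^2$ runs are bad. A strict majority of the runs return $f(x)$, so the median is $f(x)$. ∎

### A.4 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Store each signal $a$ as the two units $a_+$ and $(-a)_+$. Minima and maxima of two signals need constantly many units. Write signed integers as differences of two nonnegative binary numbers.

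*The evaluator.* Encode it by a bit string whose length depends only on the size bounds. For each bit $\beta$ of this string, form the units $(\pm\beta\bar x_i)_+$. Their maximum is $\beta\sigma_1$. These are the only weights that depend on the evaluator.

*One stage.* Consider stage $j$ of a good run, with $\sigma_j>0$. The scale $\sigma_j$ is a maximum of signals. In the bisection, $k\sigma_j$ is a fixed linear combination of $\sigma_j$ and the previous outputs of $\chi_\epsilon$. So the bisection is a ReLU circuit, and it produces its answers at scale $\sigma_j$. The scales decrease with $j$, so (9) brings the earlier answers and the evaluator's description to scale $\sigma_j$.

From these bits, a polynomial-time algorithm computes $q_j$, $p_j$ and $c_j=c'/c''$, with $1\le c''\le2^\mu$, by Lemma 2 and Proposition 2. It also computes the integers $m,e$ with

$$
2^L=mc''+e,\qquad0\le e<c'',
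$$

and the product $c'm$. Convert this algorithm, with a fixed polynomial time bound, into a Boolean circuit, and run that circuit at scale $\sigma_j$.

The vector $\sigma_jp_j$ is a linear combination of its outputs. The vector $q_jr_j$ is obtained by applying (9) to each digit of $q_j$. This gives $r_{j+1}$.

Feed $\sigma_j$ and the scaled digits of $e$ to $D_{\mu,L}$. By (4), its output is $v=2^L\sigma_j/(mc'')$, and $0\le v/2\le\sigma_j$. Applying (9) to the digits of $c'm$ gives

$$
2^{1-L}(c'm)(v/2)=\sigma_jc_j.
$$

If $\sigma_j=0$, all scaled bits of the stage vanish. So do $v$, $r_{j+1}$ and the stage's contribution, as required.

*The output.* Every good run is reproduced exactly. In a bad run, all signals are still well-defined real numbers. A sorting network with $O(T^2)$ minima and maxima computes the median, which is $f(x)$ by Proposition 3. There are polynomially many weights, all dyadic of polynomial length. ∎

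**Proof of Proposition 5.** Projection onto a cone is positively homogeneous. Replacing $z_i$ by $\tau^iz_i$ therefore gives a system of the same form, with blocks $\tau^{i-j}W_{ij}$ and $\tau^iU_i$. Let $\tau\le1$ be the largest power of two with $\tau\|W\|_F\le\eta/8$, where $\|\cdot\|_F$ is the Frobenius norm.

The diagonal and off-diagonal parts of the new matrix each have norm at most $\eta/8$. Keeping the same letters, we have

$$
z=\Pi_{\mathcal K}(Wz+U\bar x),\qquad\|W\|\le\eta/4.\tag{12}
$$

This is a contraction, so its solution is unique. For $y=(z,z')\in\mathcal K\times\mathcal K$, define

$$
g(x,y)=\tfrac12\|(I-W)z-z'-U\bar x\|^2+z^\top z'.
$$

Since $\mathcal K$ is self-dual, $g\ge0$. It vanishes exactly when $z-z'=Wz+U\bar x$ and $z^\top z'=0$. By Moreau's decomposition, this says that $z$ solves (12) and $z'=z-Wz-U\bar x$. That pair is therefore the unique minimizer.

Up to a term independent of $y$, we have $g=\frac12y^\top Qy+y^\top A\bar x$, where

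$$
Q=\begin{bmatrix}(I-W)^\top(I-W)&W^\top\\W&I\end{bmatrix},\qquad A=\begin{bmatrix}-(I-W)^\top U\\U\end{bmatrix}.
$$

Thus $\|Q-I\|\le3\|W\|+\|W\|^2\le\eta$. The readout $C$ multiplies block $i$ of $z$ by $\tau^{-i}$. Neither $Q$ nor $C$ involves $U$. For dyadic data, all these matrices are dyadic of polynomial length. ∎

### A.5 Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** Apply Proposition 4 to each coordinate of $F$, with $L=2\mu+\kappa+3$. Write each copy of $D_{\mu,L}$ as the equilibrium in Example 1. In topological order, the result is a system (10) over orthants. Its diagonal blocks are zero or have norm below $2^{-\kappa}/8$.

The value $F(x)$ is a fixed linear function of its solution, and only $U$ depends on the evaluator. Proposition 5 now gives (8). ∎

**Proof of Theorem 3.** Theorem 2 with $\kappa=d$ shows that (i) implies (ii). The system (12) in its proof shows that (i) implies (iv). Statement (ii) is a case of (iii), and (iii) implies (i) by Theorem 1.

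Assume (iv) and put $a=U\bar x$. The fixed point exists and satisfies

$$
z\ge0,\qquad(I-W)z-a\ge0,\qquad z^\top((I-W)z-a)=0.
$$

It therefore minimizes $z^\top((I-W)z-a)$ subject to the two inequalities. The Hessian $2I-W-W^\top$ is positive definite, so (iii) holds. Each conversion takes polynomial time, which proves the last assertion. ∎

**Proof of Corollary 1.** The facets of a $0/1$ polytope have integer coefficients of length $\mathrm{poly}(d)$. The projection is a layer (1) with one row per facet, and the sets in (2) have $|S|\le d$. As in Theorem 1, it is CPWA of height $2^{\mathrm{poly}(d)}$.

For these polytopes, polynomial-time linear optimization gives polynomial-time separation. It then gives approximate convex minimization in time polynomial in the number of accuracy bits (Grötschel, Lovász, and Schrijver 1988, Theorems 6.4.9 and 4.3.13).

By strong convexity, the projection of a rational point can thus be approximated to any polynomial number of bits. Its coordinates have denominators of polynomial length, so continued fractions recover them exactly. This gives the evaluator required by Theorem 2. ∎

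### A.6 Proof of Theorem 4

(i) Let $\sigma=\min_i|x_i|$ and $s_i=\min\{(x_i)_+,\sigma\}$. Then $s_i=\sigma$ if $x_i>0$, and $s_i=0$ otherwise. Form a vector $\zeta$ with one entry $2^ks_i$ for each $i=2k+1$, and two entries $2^ks_i$ for each $i=2k+2$. It is computed by $O(d)$ ReLU units, and

$$
\|\zeta\|^2=\sum_i2^{i-1}s_i^2=f_d(x)^2.
$$

So $f_d$ is continuous. At every point it equals one of the functions $\pm\sqrt j\,x_i$ with $0\le j<2^d$, and hence it is CPWA.

The projection of $(0,\zeta)$ onto $\{(t,u):\|u\|\le t\}$ is $\frac12(\|\zeta\|,\zeta)$. Append this projection as the last block of (10) and apply Proposition 5.

(ii) Let $\pi_1,\dots,\pi_K$ be the primes below $2^d$. There are more than $X/\ln X$ primes up to $X$ when $X\ge17$ (Rosser and Schoenfeld 1962). With a direct check for $d=2,3,4$, this gives $K\ge2^d/d$. Also $K\le2^{d-1}$.

Choose $x^k\in\{\pm1\}^d$ whose positive coordinates mark the binary digits of $\pi_k$. Then $f_d(x^k)=\sqrt{\pi_k}$.

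Suppose a network with parameter vector $\vartheta\in\mathbb R^P$ computes $f_d$. For each $k$, fix the triple that Theorem 1(i) gives at $x^k$. Regard its parameters as indeterminates, and define

$$
X_k=-\det\begin{bmatrix}M_S&N_S\bar x^k\\C_S&0\end{bmatrix},\qquad Y_k=\det M_S.
$$

These are integer polynomials. Each parameter occurs linearly in at most two entries, so both have degree at most two in each parameter. The Schur complement formula gives $X_k(\vartheta)=\sqrt{\pi_k}\,Y_k(\vartheta)$, and $Y_k(\vartheta)\ne0$.

For $I\subseteq\{1,\dots,K\}$, let $Z_I=\prod_{k\in I}X_k\prod_{k\notin I}Y_k$. Then

$$
Z_I(\vartheta)=\Big(\prod_{k=1}^KY_k(\vartheta)\Big)\sqrt{\prod_{k\in I}\pi_k}.
$$

Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch 1940). Hence the $2^K$ polynomials $Z_I$ are linearly independent over $\mathbb Q$.

Each has degree at most $2K$ in each of the $P$ variables, so they lie in a space of dimension $(2K+1)^P$. It follows that

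$$
P\ge\frac{K}{\log_2(2K+1)}\ge\frac{2^d}{d(d+1)}.\qquad∎
$$
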